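# Optimal Power Allocation over Many Identical Gilbert-Elliott Channels with Penalties Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter has $N$ independent, identical, positively correlated Gilbert-Elliott channels. In each slot it divides its power equally among a subset of them. If the subset has size $k$, each good channel in it delivers $R_k$ bits and each bad one costs $C_k$. When $k$ is prescribed, the $k$ channels most likely to be good are known to be an optimal choice. We prove that choosing $k$ is PSPACE-hard when $N$ and the penalties are part of the input. So is computing the optimal discounted or average reward. This holds for every fixed rational correlation coefficient in $(0,1)$ and every fixed smooth, strictly concave, efficiently computable rate function, including the Shannon rate. The hard instances have rare good states and a discount factor near one. From the stationary belief, and for all channel parameters, linear programming comes within any fixed $\varepsilon$ of the optimal reward per slot in polynomial time. The time cannot also be polynomial in $1/\varepsilon$ unless P = NP.

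## I. Introduction

A transmitter that spreads its power over more channels learns about more of them, but sends at a lower rate on each. When the channels have memory, the number of channels to use is therefore a sequential decision. We ask whether this decision can be made optimally by any efficient rule.

Tang, Mansourifard and Krishnamachari [1] posed the problem for two identical Gilbert-Elliott channels. They raised the possibility that the general problem is intractable. Jiang, Tang and Krishnamachari [2] added an idle action and a penalty for using a bad channel. They asked for closed-form boundaries of the decision regions, and for results on more channels. Li, Tang and Krishnamachari [3] formulated the $N$-channel model that we use, and studied its thresholds for $N=3$. Our proofs do not use the structural statements of these papers.

If the number of channels used is fixed, the myopic policy is optimal for identical, positively correlated channels [4], [5]. General restless bandits are PSPACE-hard [6]. Monotone bandits and recharging bandits are NP-hard [7], [8], and pinwheel scheduling is PSPACE-complete [9]. Those reductions place the input in the state spaces or individual parameters of the arms or tasks. Here all arms are copies of one uncontrolled two-state chain, and they may all start from the same belief. We know of no earlier hardness result for this model.

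Our contributions are as follows. They hold under the assumptions of Section II, with $N$ and the penalties in the input.

1. Computing the optimal discounted or average reward is PSPACE-hard, even from the stationary belief (Theorem 1).
2. Membership in a decision region is PSPACE-hard, even when the only question is which of two given numbers of best channels to use (Theorem 2). For general $N$, the boundaries therefore have no description that can be evaluated in polynomial time, unless P = PSPACE.
3. From the stationary belief there is an additive polynomial-time approximation scheme (Theorem 4), but no fully polynomial one unless P = NP (Theorem 3).

The reduction stores information in the numbers of channels used in recent slots. Suitable penalties make it best to revisit every channel after $L$ or $L+1$ slots, so the last $L$ numbers act as a shift register. One slot in every $L+1$ uses nearly all channels and checks a step of the computation. The decrease of $R_k$ forces the register to advance, and its convexity makes running backward costly.

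Several tools come from earlier work. The deterministic limit in Lemma 2 resembles recharging bandits [10], and the potential in Lemma 6 follows Whittle's subsidy idea [11]. Periodic constraints were used to encode space-bounded computation in [12], and translation-invariant constraints were used to encode computation in [13]. Theorem 4 uses the shifting technique of [14].

## II. Problem Formulation

### A. Channel model and assumptions

Each of $N$ independent channels is a Markov chain on the states good and bad. It is good with probability $\lambda_1$ after a good slot and $\lambda_0$ after a bad slot, where $0<\lambda_0<\lambda_1<1$. The correlation coefficient and the stationary probability of the good state are
$$\alpha=\lambda_1-\lambda_0,\qquad \omega=\frac{\lambda_0}{1-\alpha}.$$
At the end of a slot, the transmitter learns the states of exactly those channels that it used.

### B. Power allocation strategies

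An action is a set $S$ of channels, possibly empty. We call $k=|S|$ its *width*. Each channel in $S$ gets a fraction $1/k$ of the power. It earns $R_k=F(1/k)$ if it is good and loses $C_k$ if it is bad.

The rate function $F$ is fixed throughout. We assume that it is twice continuously differentiable on $[0,1]$, with $F(0)=0$, $F'>0$ and $F''<0$. We choose units so that $F(1)=1$. We also assume that $F(1/k)$ can be computed to $m$ bits in time polynomial in $k$ and $m$. An example is the Shannon rate $F(z)=\log(1+sz)/\log(1+s)$ with rational $s>0$.

Put $R(z)=F(1/z)$. Differentiation gives
$$R(z)=\Theta(z^{-1}),\qquad -R'(z)=\Theta(z^{-2}),\qquad R''(z)=\Theta(z^{-3}).\tag{1}$$
The first two estimates hold for $z\ge1$ and the third for large $z$. Constants in asymptotic notation depend only on $F$.

The rates $R_k$ decrease and $kR_k$ increases, as required in [2], [3]. Following those papers, we call the penalties *admissible* if $0<C_k<R_k$, $C_k$ strictly decreases, and $kC_k$ strictly increases.

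### C. Formulation of the partially observable Markov decision problem

The belief $\mathbf p$ lists the conditional probabilities that the channels are good. The expected reward of an action of width $k$ is
$$g_S(\mathbf p)=(R_k+C_k)\sum_{i\in S}p_i-kC_k,\qquad g_\emptyset=0.$$
The next belief $\mathbf p'$ has entry $\lambda_0$ or $\lambda_1$ for a used channel, and $\lambda_0+\alpha p_i$ for an unused one.

For a discount factor $0<\beta<1$, let $V^\pi$ be the value of policy $\pi$ and let $V=\sup_\pi V^\pi$. Then
$$V(\mathbf p)=\max_S\{g_S(\mathbf p)+\beta\,\mathbb E V(\mathbf p')\},$$
and every stationary policy that attains the maximum is optimal [15]. The decision region $\Phi_S$ is the set of beliefs at which $S$ attains it.

Write $V^*=V(\omega,\dots,\omega)$. Let $g^*$ be the supremum, over possibly randomized policies, of the upper limit of the expected average reward from this belief.

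An *instance* lists $N$, $\lambda_0$, $\lambda_1$, $\beta$ and admissible penalties $C_1,\dots,C_N$ as rationals in binary.

## III. Complexity of the Optimal Policy

We first reduce the problem to a deterministic one. We then encode computations as sequences of widths, and choose penalties under which the best sequences are valid computations.

### A. Properties of the value function

**Lemma 1.** For every $\beta$,
$$(1-\beta)V^*\le g^*\le(1-\beta)(V^*+NC_N)/\beta.$$

*Proof.* Run a discount-optimal policy. After each slot, independently with probability $1-\beta$, forget all observations and restart it. The channels are stationary and uncontrolled, so the average reward is $(1-\beta)V^*$.

For the upper bound, let $\bar V$ be the expected optimal value when all states of the preceding slot are revealed. Under any policy, the expected discounted reward from any slot $t\ge1$ onward is at most $\bar V$. Averaging over $t$ gives $g^*\le(1-\beta)\bar V$. Using all channels in the first slot shows that $V^*\ge-NC_N+\beta\bar V$. ∎

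A channel has *age* $j$ if it was last used $j$ slots ago. If it was bad then, its belief is $\omega(1-\alpha^j)$. Age $\infty$ corresponds to the stationary belief.

A *schedule* is a deterministic sequence $\mathbf S=(S_0,S_1,\dots)$ of actions. Given initial ages, it determines all later ages $j_i(t)$. Put $k_t=|S_t|$ and $B=\alpha/(1-\alpha)$, and define
$$r_t=(R_{k_t}+B)\sum_{i\in S_t}\bigl(1-\alpha^{j_i(t)}\bigr)-\frac{k_tC_{k_t}}{\omega},\qquad J(\mathbf S)=\sum_{t\ge0}\beta^tr_t,\tag{2}$$
with $r_t=0$ for the empty action. The *schedule of a deterministic policy* consists of the actions it takes while all its observations are bad.

**Lemma 2.** Suppose that $1/(1-\alpha)\le L$, $\omega\le(1-\beta)^2/N^2$ and $0\le C_k\le2L\omega$. Start from the belief given by any vector of ages.

(a) A deterministic policy with schedule $\mathbf S$ has value at most $\omega[J(\mathbf S)+O(NL^2)]$.

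(b) For every schedule $\mathbf S$, some policy has value at least $\omega[J(\mathbf S)-O(NL^2)]$.

*Proof.* Let $s_t$ be the probability that no good state is observed before slot $t$. Then $1-\omega Nt\le s_t\le1$. Condition on this event. Let $Y_t$ be the expectation of the reward in slot $t$ plus, if a good state is observed in slot $t$, all later rewards discounted to time $t$. The value of the policy is $\sum_t\beta^ts_tY_t$.

Let $q\le\omega N$ be the conditional expected number of good channels in $S_t$, and let $k=k_t$. The immediate expected reward is $R_kq-kC_k+O(\omega^2NL)$.

Suppose that $m\ge1$ good channels are observed. The expected number of good channels $s$ slots later is at most $m\alpha^s+\omega N$, and each earns at most 1. Later rewards are therefore at most $mB+\omega N/(1-\beta)$.

For (b), put all power on one of the observed good channels forever. This earns at least
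$$\sum_{s\ge1}\beta^s(\alpha^s-C_1)\ge B-(1-\beta)L^2-\frac{2L\omega}{1-\beta}.$$

We have $\mathbb E m=q$ and $q-q^2\le\Pr(m\ge1)\le q$. Hence $Y_t\le\omega r_t+O(\omega NL^2(1-\beta))$ for every policy, and the policy just described satisfies the matching lower bound. Finally, $|r_t|=O(NL)$. Replacing $s_t$ by 1 therefore changes the total by $O(\omega^2N^2L/(1-\beta)^2)=O(\omega L)$. ∎

### B. Encoding a computation in the widths

**Definition 1.** A *register* has a length $L\ge4$, a period $P\ge3L$ divisible by $L$, and a finite alphabet. Each letter has a *phase* in $\mathbb Z_P$, and each phase has at most four letters. For letters $c,c'$ of phases $p,p+1$, a rule specifies a possibly empty set $f(c,c')$ of letters of phase $p+L$. We require that
$$|f(c,c')|>1\ \text{ only if phases } p-1 \text{ and } p \text{ have one letter each}.\tag{3}$$
A *run* is a sequence of letters with consecutive phases such that $c_{n+L}\in f(c_n,c_{n+1})$ wherever these letters are defined. We index runs so that $c_n$ has phase $n$.

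**Lemma 3.** Fix a language. For an input $I$, let $a=1$ if $I$ is in the language and $a=0$ otherwise. In each case below, one can compute in polynomial time an integer $T\ge P$ and a register with $P\le L^3$. The length $L$ can be made larger than $|I|$ and any given constant.

(a) For a language in PSPACE, there is an infinite run if $a=1$, and no run of length $T$ if $a=0$.

(b) For a language in NP, the same holds with $T=3P$.

(c) For a language in PSPACE, one also computes a word $u$ of $L+1$ letters and two distinct letters $c^0,c^1$ of the next phase. Some infinite run begins with $uc^a$, and every run of length $T$ contains $uc^a$.

*Proof.* Assign index $n$ to memory cell $n\bmod L$. A letter of phase $n$ carries the bit $y_n$ stored in that cell. If $L-1$ divides $n$, it also carries an accumulator bit $z_n$. In unused cells, $y_n$ is fixed at 0.

The rule copies $y_{n+L}=y_n$ unless $L-1$ divides $n+1$. In that case it obtains $(y_{n+L},z_{n+L})$ from $(y_n,z_{n+1})$ by an instruction that depends on the phase. The accumulator meets every cell once in each $L(L-1)$ indices. With $P=QL(L-1)$, the register can therefore repeat any list of $Q$ instructions, each acting on the accumulator and one cell. All other meetings use the identity instruction. A run is an execution from arbitrary memory contents.

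Loads, stores and NAND instructions evaluate any Boolean circuit, with scratch cells written before they are read. An instruction with no outcome when the accumulator is 1 aborts the run. An instruction with two outcomes when the accumulator is 1 guesses a bit. We execute guesses at an unused cell whose predecessor is also unused, so (3) holds. Adding unused cells makes $L$ as large as required. In particular $L\ge Q$, so $P\le L^3$.

For (b), the list evaluates the verifier on a witness held in cells that are never overwritten. It aborts if the verifier rejects.

For (c), take a deterministic machine whose configurations on $I$ have $m$ bits and which remains in its halting configuration. Store a counter modulo $2^m$, a configuration and a predicted answer. After two identity instructions, one pass through the list does the following.

1. If the counter is 0, guess the prediction and load the initial configuration.
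2. Advance the configuration by one step and increment the counter.
3. If the counter is now 0, abort unless the prediction equals the machine's answer, and then clear the configuration and the prediction.
4. Clear the scratch cells and the accumulator.

Let $T=2^{m+3}P$. Every run of length $T$ contains the end of a pass at which all bits are 0, followed by $2^m$ complete passes. In the first of these passes, the $L+1$ letters before the guess form a fixed word $u$, which can be computed by simulation. Let $c^0,c^1$ be the outcomes of the guess. Only $c^a$ avoids an abort, and choosing it every time gives an infinite run.

For (a), replace the guessed prediction by the constant 1. ∎

From now on, fix such a register with $L$ sufficiently large. The notation $o(\cdot)$ refers to $L\to\infty$.

Form a directed graph whose vertices are the pairs $(c,c')$ of letters with consecutive phases. A vertex has the phase of its first letter. There are two kinds of edges:

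- *Horizontal* edges are $(c,c')\to(c',c'')$. They increase the phase by 1.
- *Vertical* edges are $(c,c')\to(\bar c,\bar c')$ with $\bar c'\in f(c,c')$. They increase the phase by $L-1$.

With $\sigma_n=(c_n,c_{n+1})$, runs correspond to horizontal paths in which every $\sigma_n\to\sigma_{n+L-1}$ is a vertical edge.

Number the vertices $1,\dots,s$, where $s\le16P$. Put
$$Z=4s^4+1,\quad W=Z^4,\quad M=L^7W,\quad D=L^2M,\quad X=L^9D,$$
$$\phi(i)=i+i^2Z+i^3Z^2+i^4Z^3+M\cdot\mathbf 1\{\text{vertex } i \text{ has phase } 0\}.$$
This is the standard power-sum code with an added marker. A sum of four values of $\phi$ determines the first four power sums of the vertex numbers. By Newton's identities, it determines the multiset of the four vertices. Also $0<\phi<2M$, and $\phi<W$ outside phase 0.

Let $d_i=i+1$ for $0\le i\le L-3$, let $d_{L-2}=L^2$, and let $d_{L-1}=L^4$. Subscripts of $d$ are read modulo $L$. The number of channels is
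$$N=X+D\sum_{i=0}^{L-1}d_i.$$
Thus $X\le N\le2X$ and $N=L^{O(1)}$.

Give each edge $\sigma\to\sigma'$ a *type* $i\in\mathbb Z_L$ and a width as follows.

| Edge | Type $i$ | Width |
|---|---|---|
| horizontal | phase of $\sigma'$ modulo $L$ | $b=Dd_i+\phi(\sigma')-\phi(\sigma)$, called *narrow* |
| vertical | phase of $\sigma$ modulo $L$ | $h=X+Dd_i+\phi(\sigma)-\phi(\sigma')$, called *wide* |

Both $b$ and $h-X$ lie in $[D/2,2L^4D]$, and $h\le N$. A width determines its type because $4M<D$. It then determines its edge, by the property of $\phi$ and because $\sigma\ne\sigma'$. We identify edges with their widths.

With $\phi_n=\phi(\sigma_n)$, a run produces the widths
$$b_n=Dd_n+\phi_n-\phi_{n-1},\qquad h_n=X+Dd_n+\phi_n-\phi_{n+L-1}.\tag{4}$$
They satisfy
$$h_n+b_{n+1}+\dots+b_{n+L-1}=N,\qquad \operatorname{type}(h_n)=\operatorname{type}(b_n).\tag{5}$$
The next lemma is a converse.

**Lemma 4.** Let $m>L$. Suppose that wide widths $h_1,\dots,h_m$ and narrow widths $b_1,\dots,b_{m+L-1}$ satisfy (5) for $1\le n\le m$. Then, up to a shift of indices, a run produces either the sequences $(h_1,\dots,h_m)$ and $(b_2,\dots,b_{m+L-1})$, or their reversals.

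We call these the *forward* and *backward* cases.

*Proof.* Let $\theta_n$ be the type of $b_n$. The $\phi$ terms in (5) have total magnitude less than $2LM<D$. Hence
$$d_{\theta_n}+\dots+d_{\theta_{n+L-1}}=\sum_i d_i .$$
It follows that $\theta_{n+L}=\theta_n$ for $n<m$. Reading the equation in base $L^2$ shows that each of the types $L-2$ and $L-1$ occurs exactly once in each window.

For $n<m$, subtracting consecutive equations (5) gives $h_n+b_{n+1}=h_{n+1}+b_{n+L}$. Write the four edges as
$$h_n:\sigma\to\sigma',\quad h_{n+1}:\tau\to\tau',\quad b_{n+1}:x\to x',\quad b_{n+L}:y\to y'.$$
The type terms cancel, and we obtain the equality of multisets
$$\{\sigma,\tau',x',y\}=\{\sigma',\tau,x,y'\}.$$

Suppose that $\sigma$ and $\tau$ have different phases. Then neither $\sigma$ nor $\tau'$ belongs to $\{\sigma',\tau\}$. Thus $\{\sigma,\tau'\}=\{x,y'\}$ and $\{x',y\}=\{\sigma',\tau\}$. There are two possibilities.

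- If $x=\sigma$ and $y'=\tau'$, the phases exclude $x'=\sigma'$. So $b_{n+1}:\sigma\to\tau$ and $b_{n+L}:\sigma'\to\tau'$. Call this a forward step. It has $\theta_{n+1}=\theta_n+1$.
- If $y'=\sigma$ and $x=\tau'$, the phases exclude $y=\sigma'$. So $b_{n+L}:\tau\to\sigma$ and $b_{n+1}:\tau'\to\sigma'$. Call this a backward step. It has $\theta_{n+1}=\theta_n-1$.

If $\sigma$ and $\tau$ have the same phase, then $\theta_{n+1}=\theta_n$.

Any $L$ consecutive steps therefore form a closed walk on the cycle $\mathbb Z_L$, with pauses allowed. This walk visits $L-2$ and $L-1$ once each, so it uses the edge between them at most once. Avoiding that edge would take at least $2(L-1)>L$ steps. Hence the walk uses it exactly once and winds around the cycle. All $L$ steps then have the same direction. Since these windows overlap, all $m-1$ steps have the same direction.

If they are forward, both $b_2,\dots,b_m$ and $b_{L+1},\dots,b_{m+L-1}$ are horizontal paths. They overlap and so form one path $\sigma_1,\dots,\sigma_{m+L-1}$, with $h_n:\sigma_n\to\sigma_{n+L-1}$. This path gives a run. Reversing both sequences turns backward steps into forward steps. ∎

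We next construct a cost that discourages unequal types and backward runs. The number $N$ does not depend on $\alpha$. Assume from now on that
$$1/L\le\alpha\le1-1/L,\qquad \alpha^L\le N^{-4}.\tag{6}$$
Every fixed $\alpha\in(0,1)$ satisfies (6) for large $L$.

Put $\eta=(1-\alpha)/X^2$ and $\tilde R(z)=(1-\alpha)(R(z)-R(X))$. By (1),
$$X|\tilde R(z)|=O(L^{-5})\qquad\text{for }X\le z\le X+2L^4D.\tag{7}$$

**Lemma 5.** There are efficiently computable functions $\chi$ on wide widths and $\psi$ on narrow widths, both of magnitude $O(L^{-5})$, such that
$$E(h,b)=\chi(h)+\psi(b)-\tilde R(h)(h-b)$$
has the following properties.

(a) $E(h_n,b_n)=0$ for the widths (4) of a run.

(b) If $h$ and $b$ have different types, then $E(h,b)=\Omega(\eta D^2)$.

(c) If (5) holds for $1\le n\le m$, then $\sum_{n=1}^mE(h_n,b_n)\ge-O(L\eta M^2)$. In the backward case of Lemma 4, the sum is at least $\eta m/P-O(L\eta M^2)$.

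*Proof.* Start with
$$\chi_0(h)=X\tilde R(h)+\sum_{z=X}^{h-1}\tilde R(z),\qquad \psi_0(b)=-\sum_{z=X}^{X+b-1}\tilde R(z).$$
With $\xi=h-b-X$, we have $\chi_0(h)+\psi_0(b)-\tilde R(h)(h-b)=e(h,\xi)$, where
$$e(h,\xi)=\begin{cases}\sum_{i=1}^{\xi}[\tilde R(h-i)-\tilde R(h)],&\xi\ge0,\\[2pt] \sum_{i=0}^{|\xi|-1}[\tilde R(h)-\tilde R(h+i)],&\xi<0.\end{cases}$$
All arguments of $\tilde R$ used below lie in $[X,2X]$. By (1), $0\le e(h,\xi)=O(\eta\xi^2)$, and $e$ is nonincreasing in the real variable $h$. For $|\xi|\ge2$,
$$e(h,\xi)=\Theta(\eta\xi^2),\qquad-\partial_he(h,\xi)=\Theta(\eta\xi^2/X).\tag{8}$$

Call $(h,b)$ a *corner of phase $p$* if
$$b:(c,c')\to(c',c''),\qquad h:(c',c'')\to(\bar c,\bar c'),\qquad \bar c\in f(c,c'),$$
and $c'$ has phase $p$. Every pair $(h_n,b_n)$ of a run is a corner. Corners of different phases share no width.

Fix $p$. Suppose that $f$ has at most one outcome whenever its first argument has phase $p-1$ or $p$. Then $b$ determines $h$ in a corner of phase $p$, and we set $\psi_1(b)=e(h,h-b-X)$. Otherwise (3) leaves only one choice for $c$. Then $h$ determines $b$, and we set $\chi_1(h)=e(h,h-b-X)$. Let all remaining values of $\psi_1$ and $\chi_1$ be 0.

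Put $\chi=\chi_0-\chi_1$ and $\psi=\psi_0-\psi_1$. This gives (a). Equal types imply $|\xi|<4M$. Hence $\chi_1,\psi_1=O(\eta M^2)$, and $|E|=O(\eta M^2)$ on pairs of equal type. The bounds on $\chi$ and $\psi$ now follow from (7). Different types imply $|\xi|\ge D/2$, so (8) gives (b).

Part (c) follows at once if $m\le L$ or if the sequence is forward. In the backward case, use the indices of the run that produces the reversed sequences. Apart from $O(1)$ end terms, the sum consists of terms $E(h_n,b_{n+L})$.

Put $\xi_n=\phi_{n-1}-\phi_{n+L-1}$. By (4), $h_n-b_n-X=\xi_n$ and $h_n-b_{n+L}-X=\xi_{n+1}$. Subtracting $E(h_n,b_n)=0$ gives
$$E(h_n,b_{n+L})=e(h_n,\xi_{n+1})-e(h_n,\xi_n)+\psi_1(b_n)-\psi_1(b_{n+L}).$$
Up to an error $O(L\eta M^2)$, the sum therefore equals
$$\sum_n\,[e(h_{n-1},\xi_n)-e(h_n,\xi_n)],$$
taken over $m-O(1)$ consecutive indices. We bound its terms.

- If $L$ does not divide $n$, then $h_n-h_{n-1}\ge D/2$, and the term is nonnegative.
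- If $n\equiv1\pmod P$, then in addition $\xi_n\ge M-W$. By (8), the term is $\Omega(\eta M^2D/X)=\Omega(\eta L^5W^2)$.
- If $L$ divides $n$, then $|\xi_n|<W$, and the term is at least $-O(\eta W^2)$.

Among $P$ consecutive terms, one is of the second kind and at most $L^2$ are of the third. Their sum is thus at least $\eta$. A shorter block has sum at least $-\eta M^2$. This proves (c). ∎

### C. Construction of the penalties

Set
$$\rho=\frac1{4L},\quad \kappa=L^{-3},\quad \nu=\alpha+\kappa,\quad \mu=\frac{\rho N}8,\quad \kappa'=\kappa-(1-\alpha)R(X).$$
By (1), $0<\kappa'<\kappa$, and $R_k\le\kappa/2$ for every narrow or wide $k$. For $0\le k\le N$, define
$$w(k)=\begin{cases}-\mu+\kappa'k+\psi(k)/L,&k\text{ narrow},\\ L\mu-\kappa'N+\chi(k),&k\text{ wide},\\ 2N,&\text{otherwise.}\end{cases}$$
The penalties are given by
$$\frac{kC_k}{\omega}=k(R_k+B)-\alpha^L\bigl[k(R_k+B+\nu L)+2N-w(k)\bigr].\tag{9}$$
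For $k=0$ both sides are zero, since $w(0)=2N$.

By (6), the subtracted term in (9) is $O(L/N^3)=o(N^{-2})$. On the other hand, $R_k-R_{k+1}=\Omega(N^{-2})$, and $k(R_k+B)$ has increments at least $B\ge1/L$. Hence, for $\omega\le N^{-2}$, the penalties are admissible and satisfy $C_k\le2L\omega$.

**Lemma 6.** Put $G=(\nu+2)N$. Along every schedule,
$$r_t=\alpha^L\,[G-\gamma_t+\Psi_t-\Psi_{t+1}],\qquad \gamma_t=w(k_t)+\Lambda_t,$$
where $|\Psi_t|=O(LN)$. Here $\Lambda_t$ is a sum of one *loss* per channel. In a slot of width $k$, the losses satisfy:

| Age | Unused channel | Used channel |
|---|---|---|
| $<L$ | $0$ | $\ge\rho$ |
| $L$ | $0$ | $0$ |
| $L+1$ | $\ge\rho$ | $\kappa-(1-\alpha)R_k$ |
| $>L+1$ | $\ge\rho$ | $\ge\rho-R_k$ |

At age $\infty$ both losses are at most 2.

*Proof.* Let
$$v(j)=\begin{cases}\nu(j-L),&j\le L+1,\\ B(1-\alpha^{j-L})+\rho,&j\ge L+2,\end{cases}\qquad \Psi_t=\sum_iv(j_i(t)).$$
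Define the loss of an unused channel of age $j$ as $\nu+v(j)-v(j+1)$. Define the loss of a used channel as $v(j)+(B+R_k)(\alpha^{j-L}-1)$. Substituting (9) into (2) and using $v(1)=\nu-\nu L$ gives the identity.

For the table, note that $B(1-\alpha)=\alpha$ and $\alpha(1-\alpha)\ge2\rho$. An unused channel of age $L+1$ loses $\alpha(1-\alpha)+2\kappa-\rho$. At age $L+m$ with $m\ge2$, an unused channel loses $\nu-\alpha^{m+1}$ and a used one loses $\rho-R_k(1-\alpha^m)$. A channel used at age $L-m$ with $m\ge1$ loses at least
$$B(\alpha^{-m}-1)-\nu m\ge m(1-\nu)\ge\rho.$$
The remaining entries are immediate. ∎

We call $\gamma_t$ the *cost* of slot $t$.

**Definition 2.** Cut a schedule after every slot whose width is not narrow. The resulting parts are *frames*. A frame is *regular* if it consists of $L$ narrow slots and one wide slot. A regular frame is *clean* if both of the following hold.

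- In each narrow slot, every used channel has age $L$, and no channel is older.
- In the wide slot, every used channel has age $L$ or $L+1$, and every unused channel has age at most $L$.

A schedule *follows a run for $T$ frames* if it has $T$ consecutive clean frames whose widths are $(b_n,\dots,b_{n+L-1},h_n)$, for consecutive $n$, as given by (4) for that run.

**Lemma 7.** Put $\delta=\eta/((L+1)T)$.

(a) Consider an infinite run, and start with $h_{n-1},b_{n+L-2},\dots,b_n$ channels of ages $1,2,\dots,L$, respectively. Some schedule follows the run forever from frame $n$, always using the oldest channels. Every interval of this schedule has total cost of magnitude $O(N)$.

(b) Suppose that a schedule follows no run for $T$ frames. Then, whatever the initial ages, its first $t$ slots cost at least $\delta t-O(N)$.

*Proof.* We first bound the cost of each kind of frame.

*Irregular frames.* All losses in narrow and wide slots are nonnegative. A narrow slot therefore costs at least $-\mu-1$, and a wide slot at least $L\mu-\kappa N-1$. Any other slot costs at least $N=32L\mu$, because each loss is at least $-1$.

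In a narrow slot preceded by $L$ narrow slots, at least $N-2(L+1)L^4D\ge N/2$ channels older than $L$ remain unused. They lose at least $4\mu$ in total, so that slot costs at least $2\mu$.

Since $\kappa N+L=o(\mu)$, every irregular frame costs at least its number of slots. An unfinished frame costs at least its number of slots minus $O(N)$.

*Regular frames.* Let the narrow widths be $k_1,\dots,k_L$ and the wide width be $h$. Put $x=N-\sum_ik_i$. In the wide slot, at least $x$ channels are older than $L$. Each of them loses at least $\kappa-(1-\alpha)R_h=\kappa'-\tilde R(h)$. The frame therefore costs at least
$$\chi(h)+\frac1L\sum_{i=1}^L\psi(k_i)-\tilde R(h)x.\tag{10}$$
This expression is $O(L^{-5})$.

In a clean frame, the narrow slots use disjoint sets, and the cost equals (10). If the frame is not clean, Lemma 6 gives an additional loss of at least $\kappa/2$. Such a frame costs at least $\kappa/3$.

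*Consecutive clean frames.* Consider a stretch of $m+1$ consecutive clean frames. No channel is used before age $L$. A channel of age $L$ must be used if the next slot is a narrow slot of the stretch.

For $i<L$, the $i$th slot of a frame therefore uses the same channels as slot $i+1$ of the previous frame. So the narrow widths of frame $n$ can be written as $b_n,\dots,b_{n+L-1}$. For $n\le m$, the wide slot uses the $x$ channels of age $L+1$ and all $b_n$ channels of age $L$. Thus $x=h_n-b_n$, which is the first equation in (5). Summing (10), the stretch costs
$$\sum_{n=1}^mE(h_n,b_n)+O(L^{-4}).\tag{11}$$

*Part (a).* The initial numbers of channels sum to $N$ by (5). The first $L-1$ slots use the groups of sizes $b_n,\dots,b_{n+L-2}$ as they reach age $L$. The next slot uses $b_{n+L-1}$ channels from the group of size $h_{n-1}$. The wide slot uses the rest of that group and the first group. Its width is $h_{n-1}-b_{n+L-1}+b_n=h_n$.

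This frame is clean, and it restores the initial condition with $n+1$ in place of $n$. The cost bound follows from (11) and Lemma 5(a), since a part of one such frame has cost of magnitude $O(N)$.

*Part (b).* Consider the complete frames among the first $t$ slots, and apply (11) to each maximal stretch of clean frames. Call a frame a *break* if it is not clean, or if it contributes to (11) a pair $(h_n,b_n)$ of different types. The contribution of a break is at least:

- its number of slots, if it is irregular;
- $\kappa/3$, if it is regular but not clean;
- $\Omega(\eta D^2)$, otherwise.

Remove the breaks and the last frame of every stretch. What remains is a collection of intervals on which (5) holds. An interval of more than $T$ frames cannot be forward, because the schedule would follow a run in all its frames except the first. Since $T\ge P$, Lemmas 4 and 5(c) show that every interval of $m$ frames contributes at least
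$$\eta m/T-O(L\eta M^2).$$
Apart from the error term, this is $\delta$ per slot.

Charge the error of each interval to the break immediately before it. Charge the error $O(L^{-4})$ of each stretch to the unclean frame immediately before it. We have
$$L^{-4}=o(\kappa),\qquad L\eta M^2=o(\eta D^2),\qquad \eta D^2=o(\kappa),$$
so every break keeps at least half its contribution. This half pays $\delta$ for each slot of the break and for each slot of one further regular frame. It thus also covers the last frame of the following stretch.

If the schedule begins with a clean stretch, the uncharged amount is $O(1)$. The unfinished final frame falls short by at most $O(N)$. ∎

### D. Hardness of the optimal value and the optimal action

Given the register and a rational $\alpha$ satisfying (6), complete the instance by setting
$$1-\beta=\frac{\alpha^L\delta}{N^2},\qquad \omega=\frac{(1-\beta)^2}{N^2},\qquad \lambda_0=(1-\alpha)\omega,\qquad \lambda_1=\lambda_0+\alpha.\tag{12}$$
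Round each penalty in (9) to a rational, with error at most $\omega(1-\beta)/N^3$. This preserves admissibility and the bound $C_k\le2L\omega$, and it changes each $J(\mathbf S)$ by at most 1. Since $N$ and $\log T$ are polynomially bounded, the instance can be computed in polynomial time.

Let $K=\omega\alpha^L$. By Lemma 6 and summation by parts,
$$J(\mathbf S)=\alpha^L\Bigl[\frac G{1-\beta}-(1-\beta)\sum_{t\ge0}\beta^t(\gamma_0+\dots+\gamma_t)\Bigr]+O(LN).$$
Moreover, $(1-\beta)NL^2=o(\alpha^L\delta)$. Lemmas 2 and 7 now give two estimates, valid from any belief $\mathbf p$ given by a vector of ages.

First, if some schedule has all partial sums of its costs at most $O(LN)$, then
$$(1-\beta)V(\mathbf p)\ge K\,(G-o(\delta)).\tag{13}$$
Second, if the schedule of a deterministic policy $\pi$ follows no run for $T$ frames, then
$$(1-\beta)V^\pi(\mathbf p)\le K\,(G-\delta+o(\delta)).\tag{14}$$

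**Theorem 1.** Fix $F$ as in Section II and a rational $\alpha\in(0,1)$. Given an instance with $\lambda_1-\lambda_0=\alpha$ and a rational $\theta$, it is PSPACE-hard to decide whether $(1-\beta)V^*\ge\theta$. It is also PSPACE-hard to decide whether $g^*\ge\theta$.

*Proof.* Use the register of Lemma 3(a), and put $\theta=K(G-\delta/2)$. All initial ages are infinite.

If $a=1$, there is an infinite run. In the first $L$ slots, use disjoint groups of sizes $b_n,\dots,b_{n+L-2},h_{n-1}$. This costs $O(LN)$ and creates the initial condition of Lemma 7(a). Hence (13) holds. If $a=0$, there is no run of length $T$, so (14) holds for an optimal policy. This proves the first claim.

We have $(1-\beta)V^*\le\omega N$ and $C_N\le2L\omega$. Lemma 1 therefore gives
$$0\le g^*-(1-\beta)V^*=O((1-\beta)\omega LN)=o(K\delta).$$
The same threshold separates the two cases for $g^*$. ∎

**Theorem 2.** Fix $F$ and $\alpha$ as in Theorem 1. Given an instance, a rational belief $\mathbf p$ and an action $S$, it is PSPACE-hard to decide whether $\mathbf p\in\Phi_S$. This remains true when two widths $k^0\ne k^1$ are supplied with the following promise: for one of them, the optimal actions at $\mathbf p$ are exactly the sets of that many channels of highest belief.

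*Proof.* Use the register of Lemma 3(c), and write $u=c_{n-1}\cdots c_{n+L-1}$. This word determines $h_{n-1}$ and $b_n,\dots,b_{n+L-2}$. Give these numbers of channels the ages $L,L-1,\dots,1$, respectively, and let $\mathbf p$ be the resulting belief. These are the ages just before the last narrow slot of frame $n$.

For $i\in\{0,1\}$, let $k^i$ be the width $b_{n+L-1}$ obtained by appending $c^i$ to $u$. The two edges differ, so $k^0\ne k^1$. Some infinite run begins with $uc^a$. By Lemma 7(a), estimate (13) holds at $\mathbf p$.

Suppose that an optimal action at $\mathbf p$ is not a set of $k^a$ channels of age $L$. By symmetry, some optimal stationary policy takes such an action at every permutation of $\mathbf p$.

Every run of length $T$ contains $uc^a$. So a schedule that follows a run for $T$ frames reaches a permutation of $\mathbf p$, and there it uses $k^a$ channels of age $L$. The schedule of our optimal policy never does this. It therefore satisfies (14), which contradicts (13).

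The channels of age $L$ have the highest belief, and they are interchangeable. Hence the optimal actions are exactly their subsets of size $k^a$. If $S$ is one of their subsets of size $k^1$, then $\mathbf p\in\Phi_S$ if and only if $a=1$. ∎

The gap in Theorem 1 is exponentially small. An inverse-polynomial gap already gives NP-hardness.

**Theorem 3.** Fix $F$ as in Section II. Unless P = NP, no algorithm with running time polynomial in the input length and $1/\varepsilon$ estimates $(1-\beta)V^*$, or $g^*$, in either of these senses:

(a) within a factor $1\pm\varepsilon$, for any one fixed rational $\alpha\in(0,1)$;

(b) within additive error $\varepsilon$, when $\alpha$ is part of the input.

*Proof.* Repeat the proof of Theorem 1 with the register of Lemma 3(b) for an NP-complete language. Now $T=3P$, so $\delta\ge N^{-O(1)}$. Since $G=O(N)$, relative accuracy $\varepsilon=\delta/(10G)$ is inverse-polynomial, and it decides the language. This proves (a).

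For (b), take $\alpha=1-4\lceil\log_2N\rceil/L$. For large $L$ this satisfies (6), and $\alpha^L\ge N^{-O(1)}$. By (12), $1-\beta$, $\omega$ and $K\delta$ are all at least $N^{-O(1)}$. Additive accuracy $K\delta/10$ decides the language. ∎

## IV. Approximation Based on Linear Programming

For each fixed additive accuracy, a linear program of polynomial size suffices. The reason is that one slot of width $N$ reveals every channel and makes all older observations irrelevant.

**Theorem 4.** Fix $F$ as in Section II. For every instance and every integer $m\ge2$, one can compute a policy $\pi$ with
$$(1-\beta)\,[V^*-V^\pi(\omega,\dots,\omega)]=O(1/m),$$
and a policy with average reward at least $g^*-O(1/m)$. One can also estimate $(1-\beta)V^*$ and $g^*$ within $O(1/m)$. The running time is $(N+1)^{O(m)}$ times a polynomial in the input length.

*Proof.* For $0\le i<m$, let $\Pi_i$ be the class of policies that use all channels whenever $t\equiv i\pmod m$. A policy in $\Pi_i$ can imitate an optimal policy in all other slots, because it observes everything that the optimal policy would observe. Averaging over $i$, some class contains a policy of value at least
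$$\Bigl(1-\frac1m\Bigr)V^*-\frac{NC_N}{m(1-\beta)}.$$
Concavity gives $kC_k<kR_k\le F'(0)$. After multiplication by $1-\beta$, the loss is therefore at most $2F'(0)/m$.

Under a policy in $\Pi_i$, each channel either has never been used or was observed within the last $m$ slots. Its belief takes one of at most $2m+1$ values. By symmetry, a state consists of $t\bmod m$ and the number of channels with each belief. An action specifies how many channels of each belief to use.

This Markov decision process has $(N+1)^{O(m)}$ states $x$ and actions $A$. Its transition probabilities $q_A(x,y)$ are sums of products of binomial probabilities. Its value is the solution of
$$\min\sum_xU(x)\quad\text{subject to}\quad U(x)\ge g_A(x)+\beta\sum_yq_A(x,y)U(y)\ \text{ for all feasible }(x,A).$$
Solve this program for each $i$ and keep the best policy. Rounding the rates to rationals within $1/(mN)$ adds an error $O(1/m)$ per slot.

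For the average reward, use $\beta=1-1/m$. Lemma 1 gives $g^*-(1-\beta)V^*=O(1/m)$. Restarting $\pi$ as in the proof of that lemma gives average reward $(1-\beta)V^\pi(\omega,\dots,\omega)$. ∎

## V. Conclusion

For identical, positively correlated Gilbert-Elliott channels, a myopic rule is optimal when the number of channels used is fixed. We have shown that the problem becomes PSPACE-hard when the transmitter chooses this number under the rate and penalty assumptions of [2], [3]. From the stationary belief, any fixed additive accuracy can be reached in polynomial time, but a fully polynomial scheme would imply P = NP.

These are worst-case results for growing $N$, and they do not rule out closed forms for two or three channels. The reduction needs specially chosen penalties, rare good states and a long horizon. It leaves open the exact complexity without penalties, with a fixed discount factor, or with $\omega$ bounded away from zero. We also do not claim that the exact problems belong to PSPACE.
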